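\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CV}{\mathsf{CV}}
\newcommand{\ate}{\tau^{\star}}
\newcommand{\htau}{\widehat{\tau}}
\newcommand{\btau}{\overline{\tau}}
\newcommand{\hbeta}{\widehat{\beta}}
\newcommand{\hlam}{\widehat{\lambda}}
\newcommand{\lobs}{L^{\mathrm{obs}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{\bf Robustness of Cross-Validated Causal Inference:\\ a Short Proof by the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
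\maketitle

\begin{abstract}
We give a short proof of the robustness theorem of Yang, Lin, Athey, Jordan and Imbens. Their estimator blends an experiment of size $N$ with observational data, using a weight chosen by $K$-fold cross-validation. The theorem bounds its squared error by $O(\log(1/\delta)/N)$ with probability $1-\delta$, whatever the observational bias. We use the fact that the blended estimate is a $1$-Lipschitz function of the experimental one. The triangle inequality then yields a deterministic error bound in which the observational data do not appear, and the inequalities of Hoeffding and Markov finish the proof. The argument needs no smoothness or strong convexity of the observational loss, only convexity. It also weakens the sample size condition to $N\gtrsim K^2\log(1/\delta)$, whose dependence on $K$ is optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

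A randomized experiment estimates an average treatment effect (ATE) reliably, but it may be small. An observational study may be large, but its bias is unknown. Cross-validated causal inference (CVCI), introduced by \citet{yang2025}, minimizes a weighted sum of an experimental and an observational loss, and lets held-out experimental folds choose the weight. Its main guarantee, Theorem~6.2 of that paper, says that the result converges at the rate of the experiment even when the observational data are misleading. The purpose of this note is to prove that guarantee by elementary means.

The idea is easiest to see without covariates. Split $N$ experimental outcomes into $K$ equal folds. Let $\htau$ be the mean of all outcomes, $\htau_k$ the mean in fold $k$, and $\htau_{-k}$ the mean outside fold $k$. At weight $\lambda$, an experimental estimate $x$ is turned into $f_\lambda(x)=(1-\lambda)x+\lambda\overline{Y}^{\mathrm{obs}}$, where $\overline{Y}^{\mathrm{obs}}$ is the observational mean. The weight minimizes
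\[
\CV(\lambda)=\frac1K\sum_{k=1}^K\Big(\underbrace{f_\lambda(\htau_{-k})}_{\text{fit without fold }k}-\underbrace{\htau_k}_{\text{held out}}\Big)^2 .
\]
The square root of $\CV(\lambda)$ is a Euclidean distance, and $f_\lambda$ is $1$-Lipschitz. Replacing every $\htau_{-k}$ by $\htau$ therefore changes this distance by at most the root mean square $s$ of the differences $\htau_{-k}-\htau$. After the replacement, the squared distance is $(f_\lambda(\htau)-\htau)^2+v^2$, where $v$ is the empirical standard deviation of the $\htau_k$. Comparing the selected weight $\hlam$ with $\lambda=0$ gives
\[
(f_{\hlam}(\htau)-\htau)^2\le (v+2s)^2-v^2=4sv+4s^2 .
\]
Here $v$ has order $\sqrt{K/N}$ and $s=v/(K-1)$, so the right side has order $1/N$.

We make three contributions. First, we show that this calculation proves the general theorem (Theorem~\ref{thm:main}). The whole proof is in Section~\ref{sec:pf_main}, and it takes no derivative of the loss and no uniform approximation of the risk. Second, the hypotheses become weaker: any convex observational loss is allowed, and a factor $\log^{1.5}K$ disappears from the sample size condition. The bound in expectation improves accordingly (Corollary~\ref{cor:mse}). Third, an example shows that the remaining restriction $K=O(\sqrt N)$ is necessary under these hypotheses (Proposition~\ref{prop:sharp}).

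\section{Identification}\label{sec:identification}

We work in the setting of \citet{yang2025}, writing $N$ for their $N^{\mathrm{exp}}$. The experiment consists of i.i.d.\ units $X_1,\dots,X_N$, each recording an outcome, a binary treatment and covariates. The target is the ATE $\ate=\E[Y(1)-Y(0)]$ in the experimental population, which is identified under unconfoundedness and overlap. For $J\subseteq[N]$, an estimator $\htau(X_J)$ of $\ate$ is computed from the units in $J$. Assumption (LinATE) below contains everything we need to know about it.

The observational data enter only through a loss $\lobs:\Theta\to\R$ on a parameter set $\Theta\subseteq\R^d$. Their distribution is arbitrary. The treatment effect reported by a model $\theta$ is $\beta(\theta)=\theta_1$.

\section{Cross-Validated Causal Inference}\label{sec:method}

For a weight $\lambda\in[0,1]$ and an experimental estimate $x\in\R$, define the combined estimate
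\begin{equation}\label{eq:fit}
f_\lambda(x)=\beta(\theta_{\lambda,x}),\qquad
\theta_{\lambda,x}\in\operatorname*{arg\,min}_{\theta\in\Theta}\big\{(1-\lambda)(\beta(\theta)-x)^2+\lambda\lobs(\theta)\big\}.
\end{equation}
At $\lambda=1$ the objective does not involve $x$, and the same minimizer is used for every $x$. Partition $[N]$ into $K\ge2$ folds $I_1,\dots,I_K$ whose sizes differ by at most one. The partition is fixed; one drawn independently of the data is handled by conditioning. Put
\[
\htau=\htau(X_{[N]}),\qquad \htau_k=\htau(X_{I_k}),\qquad \htau_{-k}=\htau(X_{[N]\setminus I_k}).
\]

\paragraph{Step 1.} Choose $\hlam\in[0,1]$ to minimize $\CV(\lambda)=K^{-1}\sum_{k=1}^K(f_\lambda(\htau_{-k})-\htau_k)^2$.

\paragraph{Step 2.} Report $\hbeta=f_{\hlam}(\htau)$. In the notation of \citet{yang2025}, this is $\beta(\widehat\theta(\hlam))$.

\medskip
Throughout, the minima are attained, $\Theta$ is convex, and $\ate\in\beta(\Theta)$. These conventions are implicit in the original proof, which uses somewhat more. It takes $f_0(\ate)=\ate$, treats the minimizers as stationary points, and applies the Hessian bounds below on the segments joining them. We allow minimizers on the boundary of $\Theta$.

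\section{Theory}\label{sec:theory}

\subsection{Robustness of CVCI}

We first recall the two assumptions of \citet{yang2025}.

\begin{description}
\item[(LinATE)] There are positive constants $B_\tau,B_h,B_0,B_1,B_{\mathrm{num}}$ and a function $h$ with $\E[h(X_1)]=0$ and $|h|\le B_h$ for which the following holds. Whenever $\delta\in(0,1/2)$ and $J\subseteq[N]$ satisfy $|J|\ge B_{\mathrm{num}}\log(1/\delta)$, with probability at least $1-\delta$,
\begin{enumerate}
\item[(a)] $|\ate|\le B_\tau$;
\item[(b)] $|\htau(X_J)-\ate|\le B_0\sqrt{\log(1/\delta)/|J|}$;
\item[(c)] $\big|\htau(X_J)-\ate-|J|^{-1}\sum_{j\in J}h(X_j)\big|\le B_1\log(1/\delta)/|J|$.
\end{enumerate}
\item[(OBS)] There are positive constants $B_\Theta,b_2,B_2,B_3$ such that, on $\Theta$, we have $\|\theta\|_2\le B_\Theta$, $b_2\mathbf I\preceq\nabla^2\lobs(\theta)\preceq B_2\mathbf I$ and $\|\nabla^3\lobs(\theta)\|_{\mathrm{op}}\le B_3$.
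\end{description}
For the rate, we need only the following consequence of (OBS).
\begin{description}
\item[(CVX)] The loss $\lobs$ is convex on $\Theta$.
\end{description}
Set $B=\max\{1,B_h,B_1,B_{\mathrm{num}}\}$. Given $\delta\in(0,1/2)$, our sample size condition is
\begin{equation}\label{eq:size}
N\ge 24BK^2\log(1/\delta).
\end{equation}

\begin{theorem}\label{thm:main}
Assume \textup{(LinATE)}, \textup{(CVX)} and~\eqref{eq:size}. With probability at least $1-\delta$,
\begin{equation}\label{eq:rate}
|\hbeta-\ate|\le 110\,B\sqrt{\frac{\log(1/\delta)}{N}}.
\end{equation}
If \textup{(OBS)} holds, then on the same event, with $C'=\max\{110B,\;B_\Theta+B_\tau\}^2$,
\begin{equation}\label{eq:original}
(\hbeta-\ate)^2\le C'\min\Big\{\frac{\log(1/\delta)}{N},\,1\Big\}.
\end{equation}
\end{theorem}

Section~\ref{sec:pf_main} contains the proof. Theorem~6.2 of \citet{yang2025} asserts~\eqref{eq:original} under (LinATE), (OBS) and
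\[
\sqrt N\ge CK\big(\log^{1.5}K+\log^{0.5}(1/\delta)\big),
\]
for constants $C,C'$ that depend polynomially on the parameters of the assumptions. With $C=5B$ their condition implies~\eqref{eq:size}, so Theorem~\ref{thm:main} contains their theorem.

Integrating the tail gives their Corollary~6.3, with the range $K\lesssim\sqrt N/\log^{1.5}N$ enlarged to $K\lesssim\sqrt{N/\log N}$. The calculation is in Section~\ref{sec:pf_cor}.

\begin{corollary}[Mean squared error]\label{cor:mse}
Assume \textup{(LinATE)} and \textup{(CVX)}, and let $|\beta(\theta)-\ate|\le D$ on $\Theta$. If $N\ge4BK^2\log N$, then
\[
\E[(\hbeta-\ate)^2]\le\frac{25\big((44B)^2+D^2\big)}{N}.
\]
\end{corollary}

\subsection{A limit on the number of folds}

For fixed $\delta$, condition~\eqref{eq:size} permits $K$ of order $\sqrt N$. The next statement, proved in Section~\ref{sec:pf_sharp}, shows that~\eqref{eq:original} can fail once $K/\sqrt N\to\infty$.

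\begin{proposition}[Too many folds]\label{prop:sharp}
Let $K\ge3$ divide $N$. There is an instance satisfying \textup{(LinATE)} and \textup{(OBS)} with absolute constants in which $\hbeta-\ate=K/N$ with probability one.
\end{proposition}

\section{Related Work}\label{sec:related}

The only earlier proof of~\eqref{eq:original} known to us is that of \citet[Section~G]{yang2025}. It approximates the centered cross-validation objective by the population loss, uniformly in $\lambda$, in two stages (their Lemmas~G.1 and~G.2). Each stage expands the optimality equations of~\eqref{eq:fit} and controls an inverse Hessian, which can blow up as $\lambda\to0$. This calls for third derivatives, a Schur complement, the Woodbury identity, and a concentration bound for products of training and held-out errors. None of these steps is needed here.

Several ingredients do come from that paper. We keep its comparison with $\lambda=0$ and its use of the linear expansion to relate the folds. Its Lemma~G.3 bounds the sensitivity of the entire vector $\theta_{\lambda,x}$ to $x$ by $1+B_2/b_2$, whereas we track only the first coordinate, for which the constant is $1$. The proof of its Proposition~6.1 decomposes $\CV(\lambda)$ exactly for sample means. Inequality~\eqref{eq:key} below is an approximate counterpart that holds for every convex loss.

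Our tools are classical. Lemma~\ref{lem:lip} is the nonexpansiveness of proximal maps \citep{moreau1965}, applied after the other coordinates of $\theta$ are minimized out. We bound an average of dependent variables by applying Markov's inequality to a hinge function, a device taken from \citet{panchenko2003}. Without truncation, that step amounts to Mattner's observation that $e$ times a geometric mean of $p$-values is a $p$-value; see \citet{vovk2020}. Both facts are proved below in the form we use.

Stability has long been used to analyze cross-validation; see \citet{bousquet2002} and the account of \citet{lei2025}. Large-sample theory for estimators tuned by cross-validation is developed by \citet{adusumilli2026} and \citet{daehlen2026}. We use no result from these works.

\section{Discussion}

The proof uses three properties of CVCI: each $f_\lambda$ is $1$-Lipschitz, $f_0(\ate)=\ate$, and $\CV(\hlam)\le\CV(0)$. Theorem~\ref{thm:main} therefore also holds when $\lambda$ is searched over a grid containing zero. It covers linear models fitted with the lasso, the elastic net or the Huber loss, all of which (OBS) excludes. The event in the theorem is determined by the experiment alone, so~\eqref{eq:rate} holds simultaneously for all convex observational losses, including one chosen after seeing the experiment. We have not optimized the numerical constants. Like the original theorem, ours limits the harm that observational data can do and does not say when they help.

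\appendix
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\section{Proofs in Section~\ref{sec:theory}}

\subsection{Preliminaries}

For numbers $a_1,\dots,a_K$ indexed by the folds, write $\avg{a_k}=K^{-1}\sum_ka_k$ and $\|a_k\|=\avg{a_k^2}^{1/2}$. The latter is a norm on $\R^K$, and $\|a_k\|\le\sqrt K\,\avg{|a_k|}$. Define
\[
\btau=\avg{\htau_k},\qquad v=\|\htau_k-\btau\|,\qquad s=\|\htau_{-k}-\htau\|.
\]
We quote one result, the inequality of \citet{hoeffding1963}: the mean $H$ of $n$ independent centered variables with values in $[-B,B]$ satisfies $\Prob(nH^2/(2B^2)>x)\le2e^{-x}$ for all $x\ge0$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf_main}

The proof consists of three lemmas. The first two are deterministic.

\begin{lemma}\label{lem:lip}
Under \textup{(CVX)}, $f_\lambda$ is $1$-Lipschitz for every $\lambda\in[0,1]$.
\end{lemma}

\begin{lemma}\label{lem:det}
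Under \textup{(CVX)}, $\;|\hbeta-\ate|\le|\htau-\ate|+2|\btau-\ate|+2s+2\sqrt{sv}$.
\end{lemma}

\begin{lemma}\label{lem:prob}
Assume \textup{(LinATE)}. Let $t\ge1$ satisfy $N\ge4BK^2t$, and put $\eps=B\sqrt{t/N}$. With probability at least $1-25e^{-t}$,
\[
|\htau-\ate|\le2\eps,\qquad|\btau-\ate|\le3\eps,\qquad v\le3\eps\sqrt K,\qquad s\le12\eps/\sqrt K.
\]
\end{lemma}

Inserting Lemma~\ref{lem:prob} into Lemma~\ref{lem:det} bounds the error by $(2+6+24+12)\eps$. That is,
\begin{equation}\label{eq:tail}
\Prob\Big(|\hbeta-\ate|>44B\sqrt{t/N}\Big)\le25e^{-t}\qquad\text{for }1\le t\le\frac{N}{4BK^2}.
\end{equation}
Condition~\eqref{eq:size} allows $t=6\log(1/\delta)$. Since $25\delta^6\le\delta$ and $44\sqrt6\le110$, we obtain~\eqref{eq:rate}. Under (OBS) we always have $|\hbeta-\ate|\le B_\Theta+B_\tau$, and~\eqref{eq:original} follows.\qed

\subsubsection{Proof of Lemma~\ref{lem:lip}}

The map $f_1$ is constant, so let $\lambda<1$. Denote the objective in~\eqref{eq:fit} by $F_x$. Let $\theta$ minimize $F_x$, let $\theta'$ minimize $F_y$, and put $\Delta=\beta(\theta)-\beta(\theta')$. For $\alpha\in(0,1)$, convexity of $\lobs$ gives
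\[
F_x(\theta)\le F_x\big((1-\alpha)\theta+\alpha\theta'\big)\le(1-\alpha)F_x(\theta)+\alpha F_x(\theta')-\alpha(1-\alpha)(1-\lambda)\Delta^2 .
\]
Rearranging, dividing by $\alpha$ and letting $\alpha\to0$, we get $(1-\lambda)\Delta^2\le F_x(\theta')-F_x(\theta)$. By symmetry, $(1-\lambda)\Delta^2\le F_y(\theta)-F_y(\theta')$. The two right sides sum to $2(1-\lambda)\Delta(x-y)$, because the terms in $\lobs$ cancel. Hence $|\Delta|\le|x-y|$.\qed

\subsubsection{Proof of Lemma~\ref{lem:det}}

We have $\sqrt{\CV(\lambda)}=\|f_\lambda(\htau_{-k})-\htau_k\|$, and $\|f_\lambda(\htau_{-k})-f_\lambda(\htau)\|\le s$ by Lemma~\ref{lem:lip}. Also $\|c-\htau_k\|^2=(c-\btau)^2+v^2$ for every $c\in\R$. By the triangle inequality,
\begin{equation}\label{eq:key}
\Big|\sqrt{\CV(\lambda)}-\sqrt{(f_\lambda(\htau)-\btau)^2+v^2}\,\Big|\le s\qquad\text{for all }\lambda\in[0,1].
\end{equation}
Let $a=|\hbeta-\btau|$ and $b=|f_0(\htau)-\btau|$. Since $\CV(\hlam)\le\CV(0)$, inequality~\eqref{eq:key} gives $\sqrt{a^2+v^2}\le\sqrt{b^2+v^2}+2s$. Squaring,
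\[
a^2\le b^2+4s(b+v)+4s^2=(b+2s)^2+4sv,
\]
so $a\le b+2s+2\sqrt{sv}$. Finally, $|\hbeta-\ate|\le a+|\btau-\ate|$, while $b\le|\htau-\ate|+|\btau-\ate|$ because $f_0$ is $1$-Lipschitz and fixes $\ate$.\qed

\subsubsection{Proof of Lemma~\ref{lem:prob}}

Write $\htau(X_J)-\ate=H_J+R_J$, where $H_J=|J|^{-1}\sum_{j\in J}h(X_j)$. As for $\htau$, the subscripts $k$ and $-k$ stand for $I_k$ and its complement, and no subscript stands for $[N]$. The fractions $p_k=|I_k|/N$ satisfy $|p_k-1/K|\le1/N$. As $N\ge4K^2$, it follows that
\begin{equation}\label{eq:folds}
\frac1{2K}\le p_k\le\frac2K,\qquad 1-p_k\ge\frac14 .
\end{equation}

\paragraph{The event.} Let $Z_k$ be the largest of the six numbers
\[
\frac{|J|\,H_J^2}{2B^2},\qquad\frac{|J|\,|R_J|}{B},\qquad J\in\{I_k,\;[N]\setminus I_k,\;[N]\}.
\]
Each of these sets has $|J|\ge N/(2K)\ge BKt$. Hoeffding's inequality and (LinATE)(c) thus give $\Prob(Z_k>x)\le9e^{-x}$ for $\log2<x\le Kt$, and this bound is trivial for $x\le\log2$. Put $Z_k'=\min\{Z_k,Kt\}$. If $\avg{Z_k}>t$ then $\avg{Z_k'}\ge t$, since a single truncated term already contributes $t$ to the average. In that case $\avg{(Z_k'-t+1)_+}\ge1$. By Markov's inequality,
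\[
\Prob(\avg{Z_k}>t)\le\avg{\E(Z_k'-t+1)_+}\le\int_{t-1}^{Kt}9e^{-x}\,dx\le25e^{-t}.
\]

\paragraph{The four bounds.} Suppose $\avg{Z_k}\le t$, and note that $N\ge4BK^2t$ implies $BKt/N\le\eps/2$. Averaging $H_J^2\le2B^2Z_k/|J|$ and $|R_J|\le BZ_k/|J|$ over $k$ and using~\eqref{eq:folds}, we find
\begin{align*}
|H|&\le\tfrac32\eps, & \|H_k\|&\le2\eps\sqrt K, & \|H_{-k}\|&\le3\eps,\\
|R|&\le\eps/(2K), & \avg{|R_k|}&\le\eps, & \avg{|R_{-k}|}&\le2\eps/K.
\end{align*}
The first column gives $|\htau-\ate|\le2\eps$. The second gives
\[
v\le\|\htau_k-\ate\|\le\|H_k\|+\sqrt K\avg{|R_k|}\le3\eps\sqrt K.
\]
Next, $H=\sum_kp_kH_k$ and $|H_k|\le B$, so $|\avg{H_k}-H|\le BK/N\le\eps/2$. Hence
\[
|\btau-\ate|\le|H|+\eps/2+\avg{|R_k|}\le3\eps.
\]
Lastly, $H=p_kH_k+(1-p_k)H_{-k}$, so $\htau_{-k}-\htau=p_k(H_{-k}-H_k)+R_{-k}-R$. Therefore
\[
s\le\frac2K\big(3\eps+2\eps\sqrt K\big)+\frac{2\eps}{\sqrt K}+\frac{\eps}{2K}=\Big(6+\frac{13}{2\sqrt K}\Big)\frac{\eps}{\sqrt K}\le\frac{12\eps}{\sqrt K},
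\]
where the last step uses $K\ge2$.\qed

\subsection{Proof of Corollary~\ref{cor:mse}}\label{sec:pf_cor}

Let $U=N(\hbeta-\ate)^2/(44B)^2$. Then $\Prob(U>t)\le25e^{-t}$ for $0\le t\le\log N$, by~\eqref{eq:tail} when $t\ge1$ and trivially otherwise. Thus $\E[\min\{U,\log N\}]\le25$ and $\Prob(U>\log N)\le25/N$. It remains to substitute these into
\[
\E[(\hbeta-\ate)^2]\le\frac{(44B)^2}{N}\,\E[\min\{U,\log N\}]+D^2\,\Prob(U>\log N),
\]
which holds because $|\hbeta-\ate|\le D$.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{sec:pf_sharp}

Take any experiment with $\ate=0$, and let $\htau(X_J)=1/|J|$. Since $\log(1/\delta)>1/2$, Assumption (LinATE) holds with $h=0$, $B_0=B_1=2$ and the other constants equal to $1$. Take $\Theta=[-2,2]$ and $\lobs(\theta)=(\theta-K/N)^2$, which satisfy (OBS). Then $f_\lambda(x)=(1-\lambda)x+\lambda K/N$ for $x\in[0,1]$, while $\htau_k=K/N$ and $\htau_{-k}=K/(N(K-1))$. Hence
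\[
\CV(\lambda)=(1-\lambda)^2\Big(\frac KN\cdot\frac{K-2}{K-1}\Big)^2 .
\]
The only minimizer is $\hlam=1$, and so $\hbeta=K/N$.\qed

\end{document}
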